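\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\EF}{\ensuremath{\mathsf{EF1}}}
\newcommand{\Rest}{\ensuremath{\mathsf{EF1}\text{-}\mathsf{Restoration}}}
\newcommand{\PS}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\Goods}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\sm}{\setminus}
\newcommand{\eps}[2]{\varepsilon_{#1\to #2}}
\DeclareMathOperator{\hi}{hi}
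\DeclareMathOperator{\lo}{lo}

\title{EF1-Restoration Beyond Identical Valuations:\\ Algorithms and Sharp Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \Rest{} problem of Chandramouleeswaran, Nimbhorkar and Rathi. An allocation of indivisible items must be made envy-free up to one item (\EF) by single-item transfers, none of which creates or increases \EF-envy. For goods, they showed that this is always possible under identical monotone valuations, and for orientations of multigraphs under additive binary valuations. (In an orientation, every good is held by an agent interested in it.)

We prove a common generalization of these two theorems. Suppose that valuations are monotone and that any two agents agree on the value of each set of goods that interests them both. If the sets of interested agents form a \emph{linear} hypergraph, then every orientation can be restored in polynomial time, with each good moving at most once. This is exactly the right condition: every non-linear hypergraph admits a counterexample. For additive binary valuations, we show that every orientation can be restored in polynomial time, whatever the hypergraph.

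For input allocations that need not be orientations, we find a sharp threshold. If any two agents share an interest in at most one good, restoration is always possible for arbitrary monotone valuations. If they may share two, the problem is \PS-complete, already for additive binary valuations on multigraphs. Earlier, \PS-completeness was known only for non-additive valuations. Finally, we prove that the problem is strongly \NP-hard for mixed manna with identical additive valuations. These results answer two open questions of the above authors.
\end{abstract}

\tableofcontents

\section{Introduction}

A central goal of \emph{fair division} is to allocate indivisible items among agents so that nobody has much reason to envy anybody else. A standard criterion is \emph{envy-freeness up to one item} (\EF) \cite{Bud11}, which tolerates envy that disappears when one item is removed from the envied bundle. For monotone valuations, an \EF{} allocation can be computed from scratch in polynomial time \cite{LMMS04}.

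Often, however, an allocation is already in place and has become unfair because the agents, items or preferences have changed. Chandramouleeswaran, Nimbhorkar and Rathi \cite{CNR25} introduced \Rest{} to model a gradual repair. Items move one at a time, and a transfer is \emph{valid} if it neither creates nor increases \EF-envy between any two agents. The question is whether valid transfers can lead to an \EF{} allocation.

Their first main theorem says that this is always possible, within $m$ transfers, when $n$ agents have identical monotone valuations over $m$ goods.\footnote{We refer throughout to the April 2026 arXiv version of \cite{CNR25}.} Their other positive theorem for goods concerns additive binary valuations on multigraphs, where a good is an edge valued by its two ends. It requires the input to be an \emph{orientation}, meaning that each good is held by an agent interested in it. On the negative side, they prove \NP-hardness for additive binary valuations and \PS-completeness for monotone binary valuations. They ask whether the multigraph assumption or the orientation assumption can be dropped, and whether the problem is \NP-hard for identical additive valuations over a mix of goods and chores.

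\paragraph{Our Contribution:}
We generalize both positive theorems, strengthen both hardness theorems for the decision problem, and answer these questions. Table~\ref{tab:summary} gives a comparison.

\begin{enumerate}
\item In Section~\ref{sec:linear}, we consider monotone valuations that are \emph{consistent}: two agents agree on every set of goods relevant to both. The \emph{interest hypergraph} records which sets of agents are interested in a good. If it is linear, then every orientation can be restored with at most $m$ transfers. Identical valuations are the case of a single hyperedge, and multigraphs are the case of hyperedges of size two, where we no longer need additivity or binary values. Conversely, restoration can fail on every non-linear hypergraph (Theorem~\ref{thm:linear}).

\item In Section~\ref{sec:binary}, we show that the multigraph assumption can be dropped. For additive binary valuations, every orientation can be restored with at most $(n-1)m$ transfers (Theorem~\ref{thm:binary}).

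\item In Sections~\ref{sec:simple} and~\ref{sec:pspace}, the input need not be an orientation. If any two agents share at most one relevant good, then $m$ transfers suffice for arbitrary monotone valuations (Theorem~\ref{thm:simple}). With two shared goods, the problem is \PS-complete even for additive binary valuations on multigraphs (Theorem~\ref{thm:pspace}). Hence the orientation assumption cannot be dropped.

\item In Section~\ref{sec:mixed}, we prove strong \NP-hardness for mixed manna with identical additive valuations (Theorem~\ref{thm:mixed}).
\end{enumerate}

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.1cm}|p{1.7cm}|p{4.7cm}|p{3.4cm}|}
\hline
\textbf{Valuations} & \textbf{Input} & \textbf{Closest result in \cite{CNR25}} & \textbf{This paper}\\ \hline
Consistent monotone, linear hypergraph & orientation & possible if identical, or additive binary on a multigraph & always possible, $\le m$ transfers\\ \hline
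Additive binary & orientation & possible on multigraphs & always possible, $\le (n-1)m$ transfers\\ \hline
Monotone, at most one shared good per pair & arbitrary & none & always possible, $\le m$ transfers\\ \hline
Additive binary, multigraph of multiplicity $\le 2$ & near-\EF & \NP-hard for additive binary; \PS-complete for monotone binary & \PS-complete\\ \hline
Identical additive, mixed manna & arbitrary & complexity open & strongly \NP-hard\\ \hline
\end{tabular}
\caption{Our results on \Rest.}
\label{tab:summary}
\end{table}

\paragraph{Further Related Work:}
Igarashi et al.\ \cite{IKSY24} ask whether two given \EF{} allocations are connected by exchanges that preserve \EF, and prove this \PS-complete for general additive valuations. Frank and Suksompong \cite{FS26} show that transfers and exchanges together connect all \EF{} allocations under identical additive valuations. For additive binary valuations, they show that transfers suffice if intermediate allocations need only be $\mathsf{EF2}$. Both papers start from a fair allocation and prescribe the target. Yuen et al.\ \cite{YIKS25} and Bredereck et al.\ \cite{BDI26} start from an unfair allocation and minimize the number of changes, but put no condition on intermediate allocations.

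Graphical valuations are due to Christodoulou et al.\ \cite{CFKS23}. Deligkas et al.\ \cite{DEGK24} prove that \EF{} orientations exist for all monotone valuations. Kaviani et al.\ \cite{KSS24} study relaxations of $\mathsf{EFX}$ for restricted additive valuations and for instances in which pairs of agents share few relevant goods.

Several of our ingredients come from earlier work. Giving a good to an unenvied agent goes back to \cite{LMMS04}. Algorithm~\ref{alg:linear} interleaves copies of the greedy algorithm of \cite{CNR25}. Splitting a multigraph instance into independent two-agent instances is a known way to compute an \EF{} allocation from scratch (see \cite{GHHK26}); what we add is an order of the transfers that keeps each of them valid. Algorithm~\ref{alg:binary} adapts the sink-to-predecessor transfers of \cite{CNR25}. Our \PS-hardness proof passes through list edge-coloring reconfiguration, whose hardness was derived from constraint logic by Ito et al.\ \cite{IKD12} and Osawa et al.\ \cite{OSIZ16}, and our coloring gadgets follow their approach. The use of zero-utility agents to block transfers comes from the \NP-hardness proof in \cite{CNR25}. The new step is to achieve this blocking when each good has only two interested agents and each pair of agents shares at most two goods (Lemma~\ref{lem:frame}).

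\section{Notation and Preliminaries}

There is a set $[n]$ of agents and a set $\Goods$ of $m$ items. Outside Section~\ref{sec:mixed}, the items are goods: agent $i$ has a monotone valuation $v_i\colon 2^{\Goods}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, which algorithms access by value queries. An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions $\Goods$ into possibly empty bundles.

As in \cite{DEGK24}, an instance specifies a set $A_i$ of goods \emph{relevant} to each agent $i$, with $v_i(S)=v_i(S\cap A_i)$ for all $S$. The agents \emph{interested} in $g$ form the set $N(g)=\{i: g\in A_i\}$, which we assume to be nonempty. A valuation is \emph{additive binary} if $v_i(S)=|S\cap A_i|$. An instance is \emph{on a multigraph} if $|N(g)|=2$ for all $g$, and its \emph{multiplicity} is then $\max_{i\ne j}|A_i\cap A_j|$.

\begin{definition}[Orientation]
An allocation $X$ is an \emph{orientation} if $X_i\subseteq A_i$ for every $i$.
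\end{definition}

When valuations are additive and $A_i$ consists of the positively valued goods, this is the definition in \cite{CNR25}. All our negative results for goods use such instances.

\begin{definition}[Consistency and linearity]
The valuations are \emph{consistent} if $v_i(S)=v_j(S)$ whenever $S\subseteq A_i\cap A_j$. The \emph{interest hypergraph} is the set family $\Hyp=\{N(g): g\in\Goods\}$. It is \emph{linear} if any two distinct members have at most one agent in common.
\end{definition}

Any number of goods may have the same hyperedge. In particular, every instance on a multigraph has a linear interest hypergraph. For identical valuations, we may take $A_i=\Goods$ for all $i$; then $\Hyp=\{[n]\}$ and every allocation is an orientation.

For a valuation $v$, let $\hat v(S)=\min_{g\in S}v(S\sm g)$, with $\hat v(\emptyset)=0$. We will use the following immediate facts:
\begin{equation}\label{eq:hat}
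\hat v(S)\le v(S),\qquad \hat v(S\cup g)\le v(S),\qquad \hat v_i(S)=\hat v_i(S\cap A_i).
\end{equation}
The function $\hat v$ is also monotone. Indeed, if $S\subseteq T$ and $g\in T$, then $\hat v(S)\le v(S\sm g)\le v(T\sm g)$.

\begin{definition}[Envy and \EF-envy]
Agent $i$ \emph{envies} $j$ if $v_i(X_j)>v_i(X_i)$. The \emph{amount of \EF-envy} from $i$ to $j$ is
\[
\eps{i}{j}(X)=\hat v_i(X_j)-v_i(X_i),
\]
and $i$ \emph{\EF-envies} $j$ if this amount is positive. An agent who \EF-envies nobody is \emph{\EF-happy}. An allocation is \EF{} if all agents are \EF-happy, and \emph{near-\EF} if all but one are.
\end{definition}

\section{Our Problem and Contribution}

\subsection{Problem Setup}

\begin{definition}[Valid transfer \cite{CNR25}]
A transfer of one item, turning $X$ into $Y$, is \emph{valid} if
\[
\eps{i}{j}(Y)\le\max\{0,\eps{i}{j}(X)\}\qquad\text{for all } i\neq j,
\]
and $Y$ is an orientation whenever $X$ is. A \emph{valid exchange} of two items between two agents is defined by the same condition.
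\end{definition}

\begin{problem}[\Rest{} \cite{CNR25}]
The input is an instance and an allocation $X$. Decide whether $X$ can be \emph{restored}, that is, turned into an \EF{} allocation by valid transfers.
\end{problem}

All our algorithms rely on one sufficient condition for validity.

\begin{lemma}\label{lem:valid}
Let $g\in X_s$ and $r\in N(g)\sm\{s\}$. Transferring $g$ from $s$ to $r$ is valid if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item No agent in $N(g)\sm\{s,r\}$ envies $r$ in $X$.
\item Either $s\notin N(g)$, or $v_s(X_s\sm g)$ is at least $v_s(X_r)$ and at least $\hat v_s(X_j)$ for every $j\neq s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, $\eps{i}{j}$ can increase only if $i\in N(g)$ and either $i=s$ or $j=r$. Recall that $\hat v_i(X_r\cup g)\le v_i(X_r)$. Hence the new amount is at most zero, by (b) when $i=s$ and by (a) otherwise. Since $r\in N(g)$, an orientation remains an orientation.
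\end{proof}

\subsection{Our Main Results}

Our first result contains Theorems~1 and~4 of \cite{CNR25}, and determines the interest hypergraphs on which such a guarantee holds for all consistent valuations.

\begin{theorem}\label{thm:linear}
Let $\Hyp$ be a family of nonempty subsets of $[n]$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Hyp$ is linear. For all consistent monotone valuations with interest hypergraph $\Hyp$, every orientation can be restored in polynomial time. Each good moves at most once, so at most $m$ transfers are made.
\item Suppose that $\Hyp$ is not linear. Then there are consistent additive valuations with interest hypergraph $\Hyp$ and an orientation that cannot be restored.
\end{enumerate}
\end{theorem}

For additive binary valuations, no condition on the hypergraph is needed.

\begin{theorem}\label{thm:binary}
For additive binary valuations, every orientation can be restored in polynomial time with at most $(n-1)m$ valid transfers.
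\end{theorem}

We next turn to inputs that need not be orientations. The following theorem does not assume consistency, and it covers all monotone valuations on simple graphs.

\begin{theorem}\label{thm:simple}
Suppose that the valuations are monotone and $|A_i\cap A_j|\le1$ for all $i\ne j$. Then every allocation can be restored in polynomial time, with each good moving at most once.
\end{theorem}

One more shared good per pair changes the picture completely. The next result strengthens Theorems~3(i) and~5 of \cite{CNR25}.

\begin{theorem}\label{thm:pspace}
\Rest{} is \PS-complete for additive binary valuations on multigraphs of multiplicity at most two, even when the input allocation is near-\EF. This remains true if valid exchanges are allowed in addition to valid transfers.
\end{theorem}

An instance is \emph{$(p,q)$-bounded} if each good is relevant to at most $p$ agents and any two agents share at most $q$ relevant goods \cite{CFKS23,KSS24}. Theorems~\ref{thm:simple} and~\ref{thm:pspace} settle all values of these parameters.

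\begin{corollary}
Fix positive integers $p,q$. If $\min\{p,q\}=1$, then every allocation of a $(p,q)$-bounded instance with monotone valuations can be restored. Otherwise, \Rest{} is \PS-complete for $(p,q)$-bounded instances with additive binary valuations.
\end{corollary}

Finally, we consider a mix of goods and chores. The amount of \EF-envy in this setting is defined in Section~\ref{sec:mixed}.

\begin{theorem}\label{thm:mixed}
\Rest{} is strongly \NP-hard for mixed manna with identical additive valuations, even when only three items are chores.
\end{theorem}

\section{\texorpdfstring{\Rest}{EF1-Restoration} for Consistent Monotone Valuations}\label{sec:linear}

We prove the two parts of Theorem~\ref{thm:linear} in turn.

\subsection{A Greedy Algorithm for Linear Hypergraphs}

Let $\Hyp$ be linear. For $e\in\Hyp$, let $M_e=\{g: N(g)=e\}$. By consistency, all agents of $e$ have the same valuation on subsets of $M_e$, which we call $w_e$. For an orientation $X$, write $X_i^e=X_i\cap M_e$ and
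\[
\hi(e)=\max_{i\in e}\hat w_e(X_i^e),\qquad \lo(e)=\min_{i\in e}w_e(X_i^e).
\]
We call $e$ \emph{settled} if $\hi(e)\le\lo(e)$, and \emph{unsettled} otherwise.

Within one hyperedge, we use the greedy step of \cite{CNR25}. The danger is that the donor may come to \EF-envy an agent in another hyperedge. Algorithm~\ref{alg:linear} avoids this by always working on an unsettled hyperedge with the largest value of $\hi$.

\begin{algorithm}[htbp]
\caption{\Rest{} on a linear hypergraph}\label{alg:linear}
\DontPrintSemicolon
\KwIn{Consistent monotone valuations with linear $\Hyp$, and an orientation $X$.}
\KwOut{An \EF{} orientation.}
\While{$X$ is not \EF}{
$e\leftarrow$ an unsettled hyperedge with maximum $\hi(e)$\;
choose $s\in e$ and $g\in X_s^e$ with $w_e(X_s^e\sm g)=\hi(e)$\;
choose $r\in e$ with $w_e(X_r^e)=\lo(e)$\;
transfer $g$ from $s$ to $r$\;
}
\Return{$X$}
\end{algorithm}

In Line~3, we take $s$ to attain the maximum defining $\hi(e)$ and $g$ to attain the minimum defining $\hat w_e(X_s^e)$.

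Linearity enters through the following observation. Let $i\ne j$. Since $X$ is an orientation, every good in $X_j\cap A_i$ is relevant to both agents. If no hyperedge contains both, then $v_i(X_j)=0$. Otherwise, exactly one hyperedge $f$ does, and $X_j\cap A_i=X_j^f$. Hence
\begin{equation}\label{eq:view}
v_i(X_j)=w_f(X_j^f)\qquad\text{and}\qquad \hat v_i(X_j)=\hat w_f(X_j^f)\le\hi(f).
\end{equation}

\begin{lemma}\label{lem:linear-valid}
Each iteration of Algorithm~\ref{alg:linear} is well defined and makes a valid transfer.
\end{lemma}

\begin{proof}
If distinct agents $i,j$ lie in a settled hyperedge $f$, then
\[
\hat v_i(X_j)\le\hi(f)\le\lo(f)\le w_f(X_i^f)\le v_i(X_i).
\]
So an unsettled hyperedge exists whenever $X$ is not \EF. For the chosen $e$, we have $w_e(X_s^e)\ge\hi(e)>\lo(e)\ge0$. Thus $X_s^e$ is nonempty and $s\ne r$.

We now check the conditions of Lemma~\ref{lem:valid}, noting that $N(g)=e$.
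\begin{itemize}
\item \emph{Envy towards $r$.} For $i\in e\sm\{r\}$, we have $v_i(X_r)=\lo(e)\le w_e(X_i^e)\le v_i(X_i)$. For the donor, we have the stronger inequality $v_s(X_s\sm g)\ge\hi(e)>\lo(e)=v_s(X_r)$.
\item \emph{\EF-envy from $s$ within an unsettled hyperedge.} If $s$ and $j\ne s$ lie in an unsettled hyperedge $f$, then the choice of $e$ gives $\hat v_s(X_j)\le\hi(f)\le\hi(e)\le v_s(X_s\sm g)$.
\item \emph{\EF-envy from $s$ within a settled hyperedge.} If $s$ and $j\neq s$ lie in a settled hyperedge $f$, then $f\ne e$, so $X_s^f\subseteq X_s\sm g$. Therefore $\hat v_s(X_j)\le\hi(f)\le\lo(f)\le w_f(X_s^f)\le v_s(X_s\sm g)$.
\end{itemize}
Agent $s$ values the bundles of all remaining agents at zero, so the transfer is valid.
\end{proof}

\begin{lemma}\label{lem:linear-once}
Algorithm~\ref{alg:linear} moves each good at most once.
\end{lemma}

\begin{proof}
Fix $e$. When a good of $M_e$ moves, the donor keeps goods of $M_e$ worth more than $\lo(e)$. Hence $\lo(e)$ never decreases. Immediately after an agent $r$ receives a good of $M_e$, we have $\hat w_e(X_r^e)\le\lo(e)$ by \eqref{eq:hat}. This inequality persists while $X_r^e$ is unchanged, and it holds again after each further receipt. A donor $s$ in $e$ satisfies $\hat w_e(X_s^e)>\lo(e)$. So an agent who has received a good of $M_e$ never gives one away afterwards.
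\end{proof}

Each iteration takes polynomial time, so Lemmas~\ref{lem:linear-valid} and~\ref{lem:linear-once} prove Theorem~\ref{thm:linear}(i).

\subsection{Failure on Every Non-Linear Hypergraph}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(ii)]
Choose distinct $e,f\in\Hyp$ with two common agents $j,k$. Swapping $e$ and $f$ if necessary, there is an agent $i\in e\sm f$. Each good will have one positive value, shared by all agents interested in it. We allocate the following \emph{large} goods.
\begin{itemize}
\item Agent $j$ holds two goods of value $5$ with hyperedge $e$.
\item Agent $k$ holds three goods of value $3$ with hyperedge $f$.
\item Each agent in $f\sm\{j,k\}$ holds two goods of value $5$ with hyperedge $f$.
\end{itemize}
For every other hyperedge, add one \emph{small} good of value $1/|\Hyp|$ and give it to an interested agent. Wherever the small goods are placed, they change each amount of \EF-envy by less than $1$.

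First ignore the small goods. Then all amounts between distinct agents of $f$ are at most $-4$, while $\eps{i}{j}=5$. If an agent of $f\sm\{k\}$ gives away a good, her utility drops to $5$ and her amount towards $k$ becomes at least $6-5=1$. If $k$ gives away a good, the recipient must lie in $f$. The recipient then holds goods that $k$ values at $5,5,3$, so the amount from $k$ to the recipient becomes $8-6=2$.

Thus, for any placement of the small goods, the first transfer of a large good is invalid. Consequently $i$ \EF-envies $j$ in every reachable allocation.
\end{proof}

\begin{remark}
The other features of Theorem~\ref{thm:linear}(i) are also needed. Without consistency, let each of two agents hold two goods worth $1$ to herself and $3$ to the other. They \EF-envy each other, and every transfer increases the donor's amount. The orientation assumption is needed by Theorem~\ref{thm:pspace}. Finally, if one of $m$ identical agents holds $m$ goods of unit value, then $m-1$ transfers are necessary.
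\end{remark}

\section{\texorpdfstring{\Rest}{EF1-Restoration} for Additive Binary Orientations}\label{sec:binary}

In this section, we prove Theorem~\ref{thm:binary}. For an orientation $X$, write $x_i=|X_i|$. Then $v_i(X_i)=x_i$ and $v_i(X_j)\le x_j$. So $x_j\ge x_i+1$ if $i$ envies $j$, and $x_j\ge x_i+2$ if $i$ \EF-envies $j$. In particular, following envy from any agent leads to a \emph{sink}, that is, an agent who envies nobody.

On a multigraph, a sink can safely pass a good to an agent who envies her and values it \cite{CNR25}. In general, a third interested agent may object. We therefore send the good to a \emph{poorest} interested agent, meaning one with the smallest bundle.

\begin{lemma}\label{lem:sink}
Let $s$ be a sink, let $g\in X_s$, and let $r$ be a poorest agent of $N(g)$. If $x_r<x_s$, then transferring $g$ to $r$ is valid.
\end{lemma}

\begin{proof}
For $i\in N(g)$, we have $v_i(X_r)\le x_r\le x_i$. Moreover, $v_s(X_s\sm g)=x_s-1\ge x_r\ge v_s(X_r)$. Since $s$ is a sink, $\hat v_s(X_j)=\max\{0,v_s(X_j)-1\}\le x_s-1$ for every $j$. Now apply Lemma~\ref{lem:valid}.
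\end{proof}

Call a transfer from $s$ to $r$ \emph{steep} if $x_s\ge x_r+2$ just before it is made.

\begin{algorithm}[htbp]
\caption{\Rest{} for additive binary orientations}\label{alg:binary}
\DontPrintSemicolon
\KwIn{Additive binary valuations and an orientation $X$.}
\KwOut{An \EF{} orientation.}
\While{$X$ is not \EF}{
among pairs $(i_0,i_1)$ where $i_0$ \EF-envies $i_1$, choose one maximizing $x_{i_1}$\;
extend it to an envy path $i_0,i_1,\dots,i_d$ ending at a sink\;
choose $g\in X_{i_d}\cap A_{i_{d-1}}$\;
transfer $g$ to a poorest agent of $N(g)$, breaking ties in favor of $i_{d-1}$\;
\If{this transfer was not steep}{
choose $h\in X_{i_{d-1}}\cap A_{i_{d-2}}$ and transfer it to a poorest agent of $N(h)$\;
}
}
\Return{$X$}
\end{algorithm}

\begin{lemma}\label{lem:round}
Each iteration of Algorithm~\ref{alg:binary} is well defined, makes only valid transfers, and ends with a steep transfer.
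\end{lemma}

\begin{proof}
All bundles and sizes below refer to the start of the iteration. The agents $i_1,\dots,i_d$ are \EF-happy, since anyone they \EF-envied would have a bundle larger than $X_{i_1}$. The good $g$ exists because $i_{d-1}$ envies $i_d$. Its recipient $r$ satisfies $x_r\le x_{i_{d-1}}<x_{i_d}$, so the first transfer is valid by Lemma~\ref{lem:sink}.

Suppose that it is not steep. Then $x_r=x_{i_{d-1}}=x_{i_d}-1$, and the tie-breaking rule gives $r=i_{d-1}$. Also $d\ge2$, because $x_{i_1}\ge x_{i_0}+2$. Hence $r$ was \EF-happy, which means that $v_r(X_j)\le x_r+1$ for all $j$. After receiving $g$, she holds $x_r+1$ goods and is a sink.

Agent $i_{d-2}$ envied $r$, so $h$ exists, and $i_{d-2}$ still holds at most $x_r-1$ goods. The second transfer is therefore steep, and it is valid by Lemma~\ref{lem:sink}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Consider $\Phi=\sum_{i<j}|x_i-x_j|$, which lies between $0$ and $(n-1)m$. A non-steep transfer of the algorithm swaps two bundle sizes and leaves $\Phi$ unchanged. A steep transfer from $s$ to $r$ lowers $|x_s-x_r|$ by $2$. By convexity, it does not increase $|x_s-x_k|+|x_r-x_k|$ for any other agent $k$. By Lemma~\ref{lem:round}, there are at most $(n-1)m/2$ iterations, each with at most two transfers.
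\end{proof}

\section{\texorpdfstring{\Rest}{EF1-Restoration} with One Shared Good per Pair}\label{sec:simple}

In this section, we prove Theorem~\ref{thm:simple}. Call a good \emph{wasted} if it is not relevant to its owner. A counting argument shows that, until the allocation is \EF, some wasted good can be given to an interested agent without objection.

\begin{lemma}\label{lem:wasted}
Suppose that $|A_i\cap A_j|\le1$ for all $i\ne j$ and that $X$ is not \EF. Then there are a wasted good $g$ and an agent $b\in N(g)$ such that $X_b\cap A_a=\emptyset$ for all $a\in N(g)\sm\{b\}$.
\end{lemma}

\begin{proof}
Let $I=\{(g,b): g\text{ is wasted},\ b\in N(g)\}$, and suppose that the lemma fails. For each $(g,b)\in I$, choose $a\in N(g)\sm\{b\}$ and $h\in X_b\cap A_a$. We have $A_a\cap A_b=\{g\}$, and $g\notin X_b$ because $g$ is wasted. Hence $h\notin A_b$, so $h$ is wasted. We obtain a map $\phi\colon I\to I$ by setting $\phi(g,b)=(h,a)$.

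The image $(h,a)$ determines $b$ as the owner of $h$, and then determines $g$ as the only good in $A_a\cap A_b$. So $\phi$ is injective, and therefore bijective.

Now let $a$ \EF-envy $b$. By \eqref{eq:hat}, the set $X_b\cap A_a$ contains two distinct goods $h,h'$. At most one of them lies in $A_b$, so we may assume that $h$ is wasted. The preimage of $(h,a)$ must be $(g,b)$, where $g$ is the only good in $A_a\cap A_b$. In particular, $g$ is wasted, so $g\notin X_b$. It follows that $h'$ is wasted too. But the preimage of $(h',a)$ must then also be $(g,b)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
While the allocation is not \EF, find $g$ and $b$ as in Lemma~\ref{lem:wasted} and transfer $g$ to $b$. The donor is not in $N(g)$, and nobody in $N(g)$ envies $b$. So the transfer is valid by Lemma~\ref{lem:valid}. Afterwards $g$ is not wasted, and it never moves again.
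\end{proof}

\section{\texorpdfstring{\PS}{PSPACE}-completeness for Additive Binary Valuations}\label{sec:pspace}

In this section, we prove Theorem~\ref{thm:pspace}.

\paragraph{Containment in \PS:}
For additive binary valuations, a nondeterministic machine can guess and check the operations one by one, storing only the current allocation. Containment follows from Savitch's theorem \cite{Sav70}.

\paragraph{\PS-hardness:}
We reduce from nondeterministic constraint logic.

\begin{definition}[\textsc{NCL}]
A \emph{constraint graph} is a simple cubic graph $\Gamma$ with edge weights. Each vertex is either an \textsc{Or} vertex, with incident weights $2,2,2$, or an \textsc{And} vertex, with incident weights $2,1,1$. A \emph{configuration} directs the edges so that each vertex has incoming weight at least $2$. A \emph{move} reverses one edge and must yield a configuration. Given a configuration $O_0$ and an edge $e^*$, \textsc{NCL} asks whether some sequence of moves from $O_0$ reverses $e^*$.
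\end{definition}

This problem is \PS-complete \cite[Theorems~5 and~12 of the arXiv version]{HD05}.

The idea of the reduction is as follows. Regard each good as an edge, colored by its owner. If all agents have utility zero, then the allocation is \EF{} exactly when this edge coloring is proper. We first encode \textsc{NCL} by a graph whose edges have lists of permitted colors. We then add a \emph{frame} of further goods that enforces the lists and keeps all utilities at zero.

\subsection{The Coloring Gadgets}

Given $(\Gamma,O_0,e^*)$, we build a simple graph $R$ with node set $V$, a set $C$ of colors disjoint from $V$, and a list $L(g)\subseteq C$ for each edge $g$ of $R$.

Each vertex $u$ of $\Gamma$ contributes two colors $\alpha_u,\beta_u$. Each edge $e$ of $\Gamma$ contributes a color $\delta_e$ and a node $\mu_e$. For each end $u$ of $e$, there is an edge $g_{e,u}$ of $R$, called a \emph{half} of $e$, that joins $\mu_e$ to a node of the gadget for $u$.
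\begin{itemize}
\item The gadget for an \textsc{Or} vertex $u$ has one node, also called $u$. Each of the three halves $g_{e,u}=\mu_e u$ has list $\{\delta_e,\alpha_u,\beta_u\}$.
\item Let $u$ be an \textsc{And} vertex with weight-$2$ edge $e_0$ and weight-$1$ edges $e_1,e_2$. Its gadget has two nodes $u,u'$ and the following edges, the last of which we call the \emph{switch}:
\[
\begin{array}{c|cccc}
\text{edge} & g_{e_0,u}=\mu_{e_0}u & g_{e_1,u}=\mu_{e_1}u & g_{e_2,u}=\mu_{e_2}u' & uu'\\ \hline
\text{list} & \{\delta_{e_0},\beta_u\} & \{\delta_{e_1},\alpha_u\} & \{\delta_{e_2},\alpha_u\} & \{\alpha_u,\beta_u\}
\end{array}
\]
\item A \emph{pendant edge}, with list $\{\delta_{e^*}\}$, joins $\mu_{e^*}$ to a new node.
\end{itemize}

Let $S_c\subseteq V$ be the set of ends of edges whose lists contain $c$. The construction has two properties.
\begin{enumerate}[label=(R\arabic*)]
\item If both ends of an edge $g$ lie in $S_c$, then $c\in L(g)$.
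\item If two distinct edges have two common colors in their lists, then they are halves at the same \textsc{Or} vertex $u$, and the common colors are $\alpha_u,\beta_u$.
\end{enumerate}
Property (R2) can be read off the lists. For (R1), the set $S_{\delta_e}$ induces the star at $\mu_e$. At an \textsc{Or} vertex, $S_{\alpha_u}=S_{\beta_u}$ induces the star at $u$. At an \textsc{And} vertex, $S_{\alpha_u}$ induces the path $\mu_{e_1},u,u',\mu_{e_2}$, and $S_{\beta_u}$ induces the path $\mu_{e_0},u,u'$.

A \emph{coloring} assigns to each edge a color from its list. A \emph{conflict} is a pair of adjacent edges of the same color. We say that $u$ \emph{claims} $e$ if $g_{e,u}$ has color $\delta_e$.

In the initial coloring $\gamma_0$, each vertex claims exactly its incoming edges in $O_0$. An \textsc{Or} vertex $u$ has at most two remaining halves, and they get distinct colors from $\{\alpha_u,\beta_u\}$. At an \textsc{And} vertex, the colors of the remaining halves are forced by their lists. The switch gets $\beta_u$ if $u$ claims $e_0$. Otherwise $u$ claims both $e_1$ and $e_2$, and the switch gets $\alpha_u$. Let $g^*$ be the half of $e^*$ colored $\delta_{e^*}$. The only conflict in $\gamma_0$ is between $g^*$ and the pendant edge.

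\subsection{The Frame}

Each agent $x$ will hold a matching $F_x$ of frame goods. Every agent covered by $F_x$ then envies $x$, and objects if $x$ receives another good that she values. The next lemma supplies matchings that also prevent the frame itself from changing.

\begin{lemma}\label{lem:frame}
Given $V$, $C$ and $(S_c)_{c\in C}$, one can construct in polynomial time a set $\mathcal N\supseteq V\cup C$ and a matching $F_x$ on $\mathcal N$ for each $x\in\mathcal N$ with the following properties. Here $H_x$ denotes the set of elements not covered by $F_x$.
\begin{enumerate}[label=(F\arabic*)]
\item We have $x\in H_x$ for all $x$. Also, $H_c\cap V=S_c$ for $c\in C$, and $|H_x\cap V|\le1$ for $x\notin C$.
\item Each pair belongs to at most two of the matchings. A pair inside $V$ belongs to none.
\item No pair of any $F_x$ is contained in any $H_y$.
\item There are no $x,y$ and distinct $a,b,w$ with $aw\in F_x$, $bw\in F_y$, $a\in H_y$ and $b\in H_x$.
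\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=V\cup C\cup\{o\}$ for a new element $o$, and let $k=|U|$. Let $Q$ be the least power of two with $Q\ge k^2+8k+2$. We work in the field $\mathbb F_Q$, which has characteristic two, and fix $\lambda\in\mathbb F_Q\sm\{0,1\}$. The set $\mathcal N$ consists of \emph{left} agents $\ell_t$ and \emph{right} agents $r_t$, where $t\in\mathbb F_Q$ is the \emph{index} of the agent. We identify $U$ with any $k$ left agents.

\medskip\noindent\textbf{Matchings of agents outside $C$:}
If $x\notin C$ has index $t$, let
\[
F_x=\{\ell_{t+s}\,r_{t+\lambda s}: s\in\mathbb F_Q\sm\{0\}\},\qquad\text{so that}\qquad H_x=\{\ell_t,r_t\}.
\]
For $j\ne t$, this matching pairs $\ell_j$ with $r_{\pi_j(t)}$, where $\pi_j(t)=(1+\lambda)t+\lambda j$. Call the pairs $r_t\,r_{\pi_j(t)}$ with $\ell_j\in U$ and $t\ne j$ \emph{forbidden}. Each $\pi_j$ is a bijection, so each agent lies in at most $2k$ forbidden pairs.

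\medskip\noindent\textbf{Matchings of agents in $C$:}
For $c\in C$, let $H_c$ be whichever of $S_c\cup\{c\}$ and $S_c\cup\{c,o\}$ has even size. Choose left agents $z_{c,u}\notin U$, distinct for all $(c,u)\in C\times U$. This is possible because $Q-k\ge k^2$. We process the elements of $C$ in turn, and form $F_c$ from three parts:
\begin{enumerate}[label=(\arabic*)]
\item the pairs $u\,z_{c,u}$ for $u\in U\sm H_c$;
\item a perfect matching of the left agents outside $U$ not covered in (1);
\item a perfect matching of the right agents.
\end{enumerate}
In (2) and (3), we avoid forbidden pairs and pairs used by earlier matchings $F_{c'}$ with $c'\in C$. This excludes at most $3k$ pairs at each agent. The two sets to be matched have sizes $Q-2k+|H_c|$ and $Q$, both even and at least $6k+2$. So in each set, the graph of allowed pairs has minimum degree at least half its order. By Dirac's theorem \cite{Dir52}, such a graph has a Hamilton cycle, and hence a perfect matching. A maximum matching algorithm finds one in polynomial time.

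\medskip\noindent\textbf{Verification:}
Property (F1) is immediate. For (F2), a pair $\ell_i r_j$ can occur only in $F_x$ with $x\notin C$. The equations $i=t+s$ and $j=t+\lambda s$ determine $t$, so there are at most two such $x$. A pair within one side is used at most once, and no pair inside $U$ is used.

For (F3), each $H_y$ is either a subset of $U$ or a pair $\{\ell_t,r_t\}$. No pair of the latter kind is used, since $s\ne\lambda s$ for $s\ne0$.

For (F4), suppose that such $x,y,a,b,w$ exist. By symmetry, there are three cases.
\begin{itemize}
\item \emph{$x,y\notin C$.} Let their indices be $t,t'$. These differ, because $a\in H_y\sm H_x$. Put $s=t+t'$. Both $a$ and $b$ lie on the side opposite to $w$. If $a=\ell_{t'}$ and $b=\ell_t$, then the index of $w$ equals both $t+\lambda s$ and $t'+\lambda s$. If $a=r_{t'}$ and $b=r_t$, it equals both $t+s/\lambda$ and $t'+s/\lambda$. Either case contradicts $t\ne t'$.
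\item \emph{$x,y\in C$.} Then $a,b\in U$, so $z_{x,a}=w=z_{y,b}$. This contradicts $a\ne b$.
\item \emph{$x\in C$ and $y\notin C$.} Let $t$ be the index of $y$. Since $b\in H_x\subseteq U$, we have $b=\ell_j$ and $w=r_{\pi_j(t)}$ for some $j\ne t$. Every pair of $F_x$ lies within one side, so $a$ is a right agent in $H_y$, namely $r_t$. Then $aw$ is forbidden, a contradiction. \qedhere
\end{itemize}
\end{proof}

\subsection{The Reduction}

\noindent\textbf{Construction of the instance:}
The agents are the elements of $\mathcal N$. There is one good for each edge of $R$. For each $x\in\mathcal N$ and each pair in $F_x$, there is also a \emph{frame good}. Valuations are additive, and each good is worth $1$ to its two ends and $0$ to everyone else. By (F2), the multiplicity is at most two. In set notation, we identify a good with its pair of ends.

Call an allocation \emph{tidy} if the frame goods held by each agent $x$ form exactly one copy of $F_x$, and each edge $g$ of $R$ is held by an agent in $L(g)$. A tidy allocation defines a coloring of $R$. The input is a tidy allocation with coloring $\gamma_0$.

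In a tidy allocation, every edge of $R$ held by $x$ lies inside $S_x\subseteq H_x$. Every agent has utility zero, because $x\in H_x$ and $C\cap V=\emptyset$. In particular, tidy allocations are not orientations. If $d(a,x)$ denotes the number of edges of $R$ at $a$ with color $x$ (zero unless $a\in V$ and $x\in C$), then
\begin{equation}\label{eq:degree}
\eps{a}{x}=\max\{0,\,d(a,x)-1\}.
\end{equation}
So a tidy allocation is \EF{} exactly when its coloring has no conflict, and the input is near-\EF. Moreover, moving an edge $g$ of $R$ to another agent $c\in L(g)$ is valid exactly when $c$ appears at neither end of $g$.

\begin{lemma}\label{lem:tidy}
A valid transfer or exchange applied to a tidy allocation yields a tidy allocation. A valid exchange changes no claims.
\end{lemma}

\begin{proof}
Let $g$ move from $x$ to $y$, and let $h$ move from $y$ to $x$. For a transfer, set $h=\emptyset$. We first show that
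\begin{equation}\label{eq:holes}
g\sm h\subseteq H_y\qquad\text{and}\qquad h\sm g\subseteq H_x.
\end{equation}
Suppose that $a\in g\sm h$ is covered by $F_y$. Then $a\ne y$ by (F1), and $a\ne x$ because $x$ values none of her goods. So the utility of $a$ stays zero, while her value for the bundle of $y$ rises from $1$ to $2$. This contradicts validity. The second inclusion is symmetric.

If $g$ and $h$ have the same ends, then both are frame goods, by (F2) and the simplicity of $R$. The allocation stays tidy and the coloring is unchanged. Assume from now on that this is not the case.

Suppose that $g$ is a frame good. If $h$ is disjoint from $g$, then $g\subseteq H_y$ by \eqref{eq:holes}. The same holds if $h$ is an edge of $R$, since then $h\subseteq H_y$. Both cases contradict (F3). The remaining case is that $h$ is a frame good with exactly one end in $g$, and then \eqref{eq:holes} contradicts (F4).

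Hence $g$ is an edge of $R$. By symmetry, so is $h$ if the operation is an exchange. Thus $h\subseteq H_y$, and \eqref{eq:holes} gives $g\subseteq H_y$. By (F1), we get $y\in C$ and $g\subseteq S_y$, so $y\in L(g)$ by (R1). For an exchange, the same argument gives $x\in L(h)$. The new allocation is therefore tidy.

For an exchange, both $x$ and $y$ lie in $L(g)\cap L(h)$. By (R2), neither is a color $\delta_e$, so no claim changes.
\end{proof}

\noindent\textbf{\textsc{NCL} $\implies$ \Rest:}
Take a sequence of moves ending with the first reversal of $e^*$. We simulate it by valid transfers, so that before each move every vertex claims exactly its incoming edges.

Let the next move reverse $e$, which currently points to $u$. The other incoming edges of $u$ have total weight at least $2$. We first release the claim of $u$ on $e$. Note that no other edge at $\mu_e$ can have color $\alpha_u$ or $\beta_u$.
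\begin{itemize}
\item If $u$ is an \textsc{Or} vertex, it claims another edge. So one of $\alpha_u,\beta_u$ is absent at $u$, and we give that color to $g_{e,u}$.
\item If $u$ is an \textsc{And} vertex and $e=e_0$, then $u$ claims $e_1$ and $e_2$. We recolor the switch to $\alpha_u$ if necessary, and then recolor $g_{e,u}$ to $\beta_u$.
\item If $u$ is an \textsc{And} vertex and $e\in\{e_1,e_2\}$, then $u$ claims $e_0$. We recolor the switch to $\beta_u$ if necessary, and then recolor $g_{e,u}$ to $\alpha_u$. Here we use that $g_{e_1,u}$ and $g_{e_2,u}$ are not adjacent.
\end{itemize}
If $e\ne e^*$, we then recolor the other half of $e$ to $\delta_e$. Each step uses a color absent at both ends of the recolored edge, so it is a valid transfer. If $e=e^*$, releasing the claim removes the only conflict, and the allocation is \EF.

\medskip\noindent\textbf{\Rest{} $\implies$ \textsc{NCL}:}
Take a sequence of valid transfers and exchanges, stopped at its first \EF{} allocation. By Lemma~\ref{lem:tidy}, all its allocations are tidy. By \eqref{eq:degree} and validity, we always have $d(a,c)\le1$, except that $d(\mu_{e^*},\delta_{e^*})\le2$. The pendant edge always has color $\delta_{e^*}$. Consequently, no edge of $\Gamma$ is ever claimed by both ends.

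Moreover, each vertex always claims weight at least $2$. At an \textsc{Or} vertex, the three halves have distinct colors, so at least one edge is claimed. If an \textsc{And} vertex $u$ does not claim $e_0$, then $g_{e_0,u}$ has color $\beta_u$. The switch then has color $\alpha_u$, so $u$ claims both $e_1$ and $e_2$. It follows that any direction of the edges of $\Gamma$ in which each claimed edge points to its claimant is a configuration.

We maintain such a configuration, starting with $O_0$. Exchanges change no claims, and a transfer creates at most one claim. When a claim is created, we reverse the claimed edge if it does not already point to its claimant. This is a legal move. The last operation is the first one to recolor $g^*$, and it leaves $e^*$ unclaimed. One more move now reverses $e^*$.

This completes the proof of Theorem~\ref{thm:pspace}. \qed

\begin{remark}
A shortest restoration has fewer than $n^m$ steps. Hence, for the same class of instances, deciding whether $K$ valid transfers suffice is \PS-complete when $K$ is given in binary.
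\end{remark}

\section{\texorpdfstring{\Rest}{EF1-Restoration} on Mixed Manna}\label{sec:mixed}

We now let all agents share an additive valuation $v$ with item values of either sign. Envy from $i$ to $j$ may be removed by deleting one good of $j$ or one chore of $i$. The amount of \EF-envy is what remains after the best such deletion:
\[
\eps{i}{j}(X)=v(X_j)-v(X_i)-\max\bigl(\{0\}\cup\{v(g): g\in X_j\}\cup\{-v(c): c\in X_i\}\bigr).
\]
This extends the amounts defined in \cite{CNR25} for goods and for chores. Valid transfers are defined by the same inequality as before.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
An instance of $3$-\textsc{Partition} consists of integers $a_1,\dots,a_{3k}$ strictly between $B/4$ and $B/2$, with sum $kB$. Deciding whether they can be split into $k$ groups of sum $B$ is strongly \NP-complete \cite{GJ79}.

\medskip\noindent\textbf{Construction of the instance:}
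Let $K=(k+2)B+3$. The agents are $x,y,1,\dots,k$. Listing items by their values, the input allocation is
\[
X_x=\{-K,B,B\},\qquad X_y=\{K,-1,-1\},\qquad X_1=\{a_1,\dots,a_{3k}\},\qquad X_2=\dots=X_k=\emptyset.
\]

\noindent\textbf{$3$-\textsc{Partition} $\implies$ \Rest:}
Let $T_1,\dots,T_k$ be a solution. Repeatedly choose an agent $j\in\{2,\dots,k\}$ of least utility. If her utility is below $B$, transfer an item of $T_j$ to her from agent $1$. Throughout, agent $1$ has utility at least $B$, and agents $2,\dots,k$ have utility at most $B$.

Only amounts from agent $1$ or towards $j$ can increase. Agent $1$ envies nobody except $y$, and deleting $K$ removes that envy. Agents $1$ and $y$ do not envy $j$. Agent $x$ does not envy $j$ once $-K$ is deleted, and agents $2,\dots,k$ do not envy $j$ once her new item is deleted. So each transfer is valid.

Once agents $1,\dots,k$ all have utility $B$, transfer $-K$ to $y$. Now $x$ holds $\{B,B\}$ and $y$ holds $\{K,-K,-1,-1\}$. As $K-2\ge2B$, this allocation is \EF, and so the last transfer is valid too.

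\medskip\noindent\textbf{\Rest{} $\implies$ $3$-\textsc{Partition}:}
As long as neither $K$ nor $-K$ has moved,
\[
\eps{x}{y}=v(X_y)-v(X_x)-K\ge K-2-(k+2)B>0.
\]
This amount increases if $x$ gives away a good, $y$ gives away a chore, or $y$ receives a good. Hence the bundle of $y$ stays fixed, $x$ keeps her initial items, and agents $1,\dots,k$ hold only items $a_t$. A restoration must eventually move $K$ or $-K$. Consider the first such transfer, and let $X$ now denote the allocation just before it.

If $K$ moves, then $y$ is left with $\{-1,-1\}$. She then \EF-envies agent $1$, who holds no chore and whom she did not envy before. If $-K$ moves to some $j\in[k]$, then $\eps{j}{y}$ changes from $-2-v(X_j)<0$ to $K-2-v(X_j)>0$. Neither transfer is valid, so $-K$ must move to $y$.

Before this transfer, no $j\in[k]$ envies $x$. Afterwards, $x$ holds only goods, two of which have value $B$, so $\eps{j}{x}\ge B-v(X_j)$. Validity forces $v(X_j)\ge B$ for all $j\in[k]$. Since the items $a_t$ have total value $kB$, these bundles solve the $3$-\textsc{Partition} instance.
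\end{proof}

\begin{remark}
Example~4.18 of \cite{CNR25} is meant to show that restoration can fail in this setting. As printed, that instance becomes \EF{} when $g_{17}$ is transferred to agent $2$. The negative instances of our reduction confirm that the intended conclusion is correct for transfers.
\end{remark}

\section{Future Directions}

We close with three questions that our results leave open.
\begin{enumerate}
\item Do $O(m)$ valid transfers always suffice for additive binary orientations? Theorem~\ref{thm:binary} gives $(n-1)m$.
\item For a fixed non-linear interest hypergraph, what is the complexity of \Rest{} for orientations under consistent additive valuations?
\item Is \Rest{} for identical additive mixed manna in \NP, or is it \PS-complete?
\end{enumerate}

\end{document}
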